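# A square-root law for interpolation consistency training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a distribution-free generalization bound for Interpolation Consistency Training (ICT) in terms of the empirical ICT loss. With $m$ labels, the bound of Verma et al. (2022) has order $\sqrt{M/m}$ for models that are regular on each of $M$ cells of the input space. We show that a small ICT loss on enough unlabeled data replaces $M$ by $\sqrt M$, and that this exponent is optimal. The dependence on the loss is optimal up to a logarithm. For $\Lambda$-Lipschitz models on a cube of dimension $d\ge2$, the number of labels needed for a fixed generalization gap falls from order $\Lambda^d$ to order $\Lambda^{(d-1)/2}$, which is again optimal. If the inputs have a bounded density, this number does not depend on $\Lambda$.

## 1. Introduction

Semi-supervised methods use unlabeled inputs to constrain a model that a small labeled set cannot determine. ICT (Verma et al., 2022) does this by penalizing departures from linearity along the segments that join pairs of inputs.

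Verma et al. explain the effect of this penalty in two steps. They first expand the ICT loss in the derivatives of a real analytic model. They then bound overfitting for models whose derivatives of all orders have norm at most $\tau$ at $M$ unlabeled anchor points. Suppose that each labeled point is within distance $R<1$ of an anchor, and that $m_t$ labeled points are closest to anchor $t$. At margin $\rho$, the complexity term in their Theorem 2 is

$$\frac{2B}{\rho}\cdot\frac{\sum_t\sqrt{m_t}}{m}\le\frac{2B}{\rho}\sqrt{\frac Mm},\qquad B=1+\frac{\tau R}{1-R},\tag{1}$$

with equality for evenly spread data. Their Theorem 3 removes the factor $B/\rho$ under a confidence condition, and keeps $\sqrt{M/m}$. The ICT loss does not appear in either bound. Both treat the cells around different anchors separately, although ICT ties distant cells together.

In this paper we measure how much these ties reduce overfitting. When the cells cover the convex input domain, we replace (1), up to constants, by

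$$\frac B\rho\left(\sqrt{\frac{\sqrt M}{m}}+\sqrt{\frac{\epsilon M\ln(5m)}{m}}+\sqrt{\frac{M}{m+n}}\right).\tag{2}$$

Here $n$ is the number of unlabeled points, and $\epsilon$ is at most a constant times $\sqrt{\text{ICT loss}}/\rho$. For a model with small ICT loss, the unlabeled points pay for the $M$ cells and the labels pay only for $\sqrt M$. The theorem needs neither analyticity nor $R<1$, so it also covers ReLU networks. In its full form, $\sqrt M$ is replaced by a quantity that is determined by the inputs and can be much smaller.

The proof rests on a counting principle. The cell containing a mixed point takes only $M$ values, so it cannot identify both endpoints among many more than $\sqrt M$ candidates. We use each mixed point to reconstruct the prediction at the endpoint that it identifies less well. These reconstructions form a class of low complexity, and the ICT loss bounds their error.

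## 2. Interpolation consistency training

Let $\mathcal X\subseteq\mathbb R^d$ be a convex Borel set. Let $(x_i,y_i)_{i\in[N]}$, with $N=m+n$, be i.i.d. from any distribution on $\mathcal X\times\{-1,1\}$. Labels are observed on a set $S\subseteq[N]$ of size $m$. By exchangeability, we may take $S$ to be uniformly random and independent of the pairs. We write $P_N$ and $P_S$ for the uniform distributions on $[N]$ and $S$, and $\mu v$ for the mean of $v\in\mathbb R^N$ under $\mu$.

A model is a bounded Borel function $f:\mathcal X\to\mathbb R$, and its sign is the predicted label. For a network with output $F\in[0,1]$, take $f=2F-1$. Let $\mathrm{Mix}_\lambda(a,b)=\lambda a+(1-\lambda)b$ and

$$\Delta_f(x,x',\lambda)=f(\mathrm{Mix}_\lambda(x,x'))-\mathrm{Mix}_\lambda(f(x),f(x')).$$

The ICT loss at $x_i$ and the total loss are

$$\ell_i(f)=\frac1N\sum_{j=1}^N\mathbb E_{\lambda\sim\mathrm{Beta}(\alpha,\alpha)}\Delta_f(x_i,x_j,\lambda)^2,\qquad L(f)=P_N\ell(f)+P_S\ell(f).$$

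The first summand of $L$ is the loss in Eq. (3) of Verma et al. (2022), applied to all inputs. As in their analysis, there is no mean teacher. The second summand is the same loss with one endpoint drawn from the labeled inputs, and Section 3.4 shows that it is needed. Neither summand uses labels.

For a margin $\rho>0$, we measure overfitting by

$$\mathrm{gap}(f)=\Pr_{x,y}\big(yf(x)\le0\big)-\frac1m\sum_{i\in S}\mathbb 1\{y_if(x_i)<\rho\}.$$

If $f$ has confidence $|f(x_i)|\ge\rho$ at the labeled points, this is the test error minus the training error.

## 3. Theoretical analysis

Section 3.1 defines the model class and our complexity measure. Section 3.2 constructs the reconstructions, and Section 3.3 derives the generalization bound from them. Section 3.4 gives lower bounds. Suprema over function classes are assumed to be measurable.

### 3.1. Preliminaries

Before drawing the sample, fix a Borel partition of $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_M$. Also fix $B>0$ and a Borel map $\Phi$ from $\mathcal X$ to the unit ball of a separable Hilbert space. Define

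$$\mathcal G=\{g:\ g(x)=\langle\theta_t,\Phi(x)\rangle\text{ on }\mathcal X_t,\ \|\theta_t\|\le B\text{ for every }t\},$$

$$\mathcal F=\{f:\ \|f-g_f\|_\infty\le\rho/40\text{ for some }g_f\in\mathcal G\}.$$

Corollary 1 will show that both the models of Verma et al. and Lipschitz models have this form.

Let $\nu$ be the uniform distribution on $[1/3,2/3]$. Let $\kappa$ be the least constant with $\nu\le\kappa\,\mathrm{Beta}(\alpha,\alpha)$ as measures. It depends only on $\alpha$, and equals $3$ for $\alpha=1$. Put

$$\pi_t(i,j)=\nu\{\lambda:\mathrm{Mix}_\lambda(x_i,x_j)\in\mathcal X_t\}.$$

Then $\pi_t(i,j)=\pi_t(j,i)$ and $\sum_t\pi_t(i,j)=1$. The *effective number of cells* is $D=\min\{D_1,D_2\}$, where

$$D_1=\max_{\varnothing\ne A\subseteq[N]}\frac1{|A|}\sum_{t=1}^M\Big(\sum_{i,j\in A}\pi_t(i,j)^2\Big)^{1/2},\qquad D_2=M\max_{i,t}\frac1N\sum_{j=1}^N\pi_t(i,j).$$

The *$K$-grid* of a cube is its partition into $M=K^d$ equal half-open cubes, closed along the outer boundary. We always take $K$ to be a power of two.

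**Lemma 1.**

(a) *For every partition, $1\le D\le\sqrt M$.*

(b) *For the $K$-grid in dimension $d\ge2$, $D\le3^{d+2}K^{(d-1)/2}$.*

(c) *For the $K$-grid, suppose that the input density is at most $b$ times the uniform density and that $N\ge3M\ln(M/\delta)$. Then $D\le2\cdot4^db$ with probability at least $1-\delta$.*

**Proof.** (a) A singleton $A$ gives $D_1\ge1$, and $\sum_t\pi_t=1$ gives $D_2\ge1$. The Cauchy–Schwarz inequality over $t$, together with $\sum_t\pi_t^2\le1$, gives $D_1\le\sqrt M$.

(b) Rescale so that the cells have side $1$. Fix $A$, and let $I,J$ be independent and uniform on $A$. We must bound $\sum_t(\mathbb E\pi_t(I,J)^2)^{1/2}$.

For $0\le l\le\log_2K$, let $\chi_l$ be the indicator of $2^{l-1}<\|x_I-x_J\|_\infty\le2^l$, with the lower limit omitted when $l=0$. If $\chi_l=1$, then $\pi_t(I,J)\le6\cdot2^{-l}$. This is trivial for $l=0$. For $l\ge1$, one coordinate of the mixed point moves with $\lambda$ at speed above $2^{l-1}$, and $\nu$ has density $3$.

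Group the cells into blocks $Q$ of side $2^l$, and let $Q^*$ be the union of $Q$ and the blocks touching it. If $\chi_l=1$ and $\pi_t(I,J)>0$ for a cell of $Q$, then $x_I,x_J\in Q^*$. By Cauchy–Schwarz,

$$\sum_{t:\mathcal X_t\subseteq Q}\big(\mathbb E\chi_l\pi_t^2\big)^{1/2}\le2^{ld/2}\Big(\mathbb E\chi_l\sum_{t:\mathcal X_t\subseteq Q}\pi_t^2\Big)^{1/2}\le\sqrt6\,2^{l(d-1)/2}\Pr(x_I\in Q^*).$$

Each point lies in at most $3^d$ sets $Q^*$. Summing over $Q$ and $l$ gives at most $\sqrt6\,3^dK^{(d-1)/2}/(1-2^{-1/2})\le3^{d+2}K^{(d-1)/2}$.

(c) We have $b\ge1$. By the Chernoff bound, every cell contains at most $2bN/M$ inputs, except with probability $Me^{-bN/(3M)}\le\delta$. For fixed $i$ and $\lambda\le2/3$, the condition $\mathrm{Mix}_\lambda(x_i,x_j)\in\mathcal X_t$ confines $x_j$ to a cube at most three cells wide. Such a cube meets at most $4^d$ cells, so $D_2\le2\cdot4^db$. □

For $\mathcal H\subseteq\mathbb R^N$, write

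$$\mathcal R_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{r=1}^m\xi_rh_{I_r},$$

where the signs $\xi_r$ and the indices $I_r\in[N]$ are independent and uniform. We use the contraction lemma: applying a $c$-Lipschitz function to each coordinate multiplies a Rademacher complexity by at most $c$ (see Verma et al., 2022, Lemma 5).

### 3.2. Understanding ICT as self-correction

If $\Delta_f(x_i,x_j,\lambda)=0$, then $f(x_i)$ can be recovered from the values of $f$ at $x_j$ and at the mixed point. The next theorem averages such recoveries over well-chosen partners. It holds for every configuration of inputs.

**Theorem 1.** *There are linear functionals $T_1,\dots,T_N$ on bounded Borel functions and numbers $p_1,\dots,p_N\in(0,1]$, depending only on the inputs and the partition, with the following properties.*

(a) *For all $f$ and $i$, $|T_if|\le5\|f\|_\infty$ and $|f(x_i)-T_if|^2\le36\kappa\,\ell_i(f)/p_i$.*

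(b) *For every $p>0$, at most $pN$ indices satisfy $p_i\le p$.*

(c) *$\mathcal R_m(\{(T_ig)_{i\in[N]}:g\in\mathcal G\})\le70B\sqrt{D/m}$.*

**Proof.** *Step 1: reconstruction within a set.* Fix $A\subseteq[N]$ of size $k\ge1$. Draw $J$ uniformly from $A$ and, independently, $\lambda\sim\nu$. For $i\in A$, set

$$Z_i=\mathrm{Mix}_\lambda(x_i,x_J),\qquad a_{it}=\Pr(Z_i\in\mathcal X_t)=\frac1k\sum_{j\in A}\pi_t(i,j).$$

Suppose that for each $i$ in some $G\subseteq A$ we have an event $W_i$, determined by $(J,\lambda)$, with $\Pr(W_i)\ge1/4$. For $i\in G$, define

$$T_if=\mathbb E\left[\frac{f(Z_i)-(1-\lambda)f(x_J)}{\lambda}\,\middle|\,W_i\right],\qquad p_i=\frac kN.$$

Since $(2-\lambda)/\lambda\le5$, the first bound in (a) holds. Moreover, $T_if-f(x_i)=\mathbb E[\Delta_f(x_i,x_J,\lambda)/\lambda\mid W_i]$. Hence

$$|T_if-f(x_i)|^2\le36\,\mathbb E\Delta_f(x_i,x_J,\lambda)^2\le36\kappa\frac Nk\ell_i(f),$$

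which is the second bound.

Put $w_{it}=\Pr(W_i\cap\{Z_i\in\mathcal X_t\})\le a_{it}$. For $g\in\mathcal G$, we have $T_ig=\sum_t\langle\theta_t,v_{it}\rangle-\sum_{j\in A}\beta_{ij}g(x_j)$, where

$$v_{it}=\mathbb E\big[\lambda^{-1}\Phi(Z_i)\mathbb 1\{Z_i\in\mathcal X_t\}\mid W_i\big],\qquad\beta_{ij}=\mathbb E\big[\lambda^{-1}(1-\lambda)\mathbb 1\{J=j\}\mid W_i\big].$$

These satisfy $\|v_{it}\|\le12w_{it}$ and $0\le\beta_{ij}\le8/k$. Also $|g(x_j)|\le B$. For any vectors $v_1,\dots,v_N$, Jensen's inequality gives $\mathbb E\|\sum_r\xi_rv_{I_r}\|\le(\frac mN\sum_i\|v_i\|^2)^{1/2}$. Applying this for each $t$ and each $j$, the class $\mathcal H_G=\{(\mathbb 1\{i\in G\}T_ig)_i:g\in\mathcal G\}$ satisfies

$$\mathcal R_m(\mathcal H_G)\le\frac B{\sqrt{mN}}\Big(12\sum_t\Big(\sum_{i\in G}w_{it}^2\Big)^{1/2}+8\sqrt k\Big).$$

We will choose the events so that, for some numbers $c_t\ge0$,

$$\sum_{i\in G}w_{it}^2\le c_t\sum_{i\in A}a_{it},\qquad\sum_tc_t\le D.\tag{3}$$

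Since $\sum_t\sum_{i\in A}a_{it}=k$ and $D\ge1$, Cauchy–Schwarz then gives

$$\mathcal R_m(\mathcal H_G)\le20B\sqrt{\frac Dm\cdot\frac kN}.\tag{4}$$

If $D=D_2$, take $A=G=[N]$ and let each $W_i$ be the sure event. Then (3) holds with $c_t=D_2/M$, all $p_i$ equal $1$, and the theorem follows. From now on, assume $D=D_1$.

*Step 2: choosing the less identified endpoint.* Let $t(z)$ be the index of the cell containing $z$. Define

$$W_i=\{a_{i,t(Z_i)}\le a_{J,t(Z_i)}\},\qquad G=\{i\in A:\Pr(W_i)\ge1/4\}.$$

Using $w_{it}\le a_{it}$ and then Cauchy–Schwarz,

$$\begin{aligned}\sum_{i\in G}w_{it}^2&\le\frac1k\sum_{i,j\in A}\pi_t(i,j)\mathbb 1\{a_{it}\le a_{jt}\}\,a_{it}\le\frac1k\sum_{i,j\in A}\pi_t(i,j)\sqrt{a_{it}a_{jt}}\\&\le\frac1k\Big(\sum_{i,j\in A}\pi_t(i,j)^2\Big)^{1/2}\sum_{i\in A}a_{it}.\end{aligned}$$

By the definition of $D_1$, this proves (3).

Now let $A'=A\setminus G$. The numbers $\pi_t(i,j)$ are symmetric, and at least one of $a_{it}\le a_{jt}$ and $a_{jt}\le a_{it}$ always holds. Therefore

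$$\frac{|A'|}4\ge\sum_{i\in A'}\Pr(W_i)\ge\frac1k\sum_t\sum_{i,j\in A'}\pi_t(i,j)\mathbb 1\{a_{it}\le a_{jt}\}\ge\frac{|A'|^2}{2k}.$$

Thus $|A'|\le k/2$.

*Step 3: iteration.* Start from $A_0=[N]$. While $A_l$ is nonempty, apply Steps 1 and 2 to it, obtaining $G_l$, and put $A_{l+1}=A_l\setminus G_l$. The sets $G_l$ partition $[N]$, so this defines every $T_i$ and $p_i$.

The indices with $p_i\le p$ all lie in the first $A_l$ of size at most $pN$, which proves (b). Since $|A_l|\le2^{-l}N$, summing (4) over $l$ proves (c), because $20/(1-2^{-1/2})<70$. □

The values $(g(x_i))_i$ themselves can have complexity of order $B\sqrt{M/m}$. By Theorem 1 and Lemma 1, their reconstructions have complexity at most $70BM^{1/4}/\sqrt m$, in any dimension.

### 3.3. On overfitting

We now state the main result. It concerns the model $f$ itself, and the functionals $T_i$ appear only in the proof.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every data distribution and every $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

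$$\mathrm{gap}(f)\le C\left[\frac B\rho\sqrt{\frac Dm}+\min\left\{\epsilon_f,\ \frac B\rho\sqrt{\frac{\epsilon_fM\ln(1+4m/M)}m}\right\}+\frac B\rho\sqrt{\frac MN}+\sqrt{\frac{\ln(2/\delta)}m}\right],\tag{5}$$

*where $\epsilon_f=\min\{1,\sqrt{\kappa L(f)}/\rho\}$ and $D\le\sqrt M$ is the effective number of cells.*

**Proof.** Put $s=\rho/40$ and $V=M(B/s)^2\ln(1+4m/M)$. The function

$$\psi(\eta)=\min\{\eta,\ 2\sqrt{\eta V/m}\}$$

is concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$.

In Steps 1 and 2 we condition on all $N$ pairs, so that only $S$ is random. Take $T_i$ and $p_i$ from Theorem 1, and define

$$\mathcal E_f=\{i:|f(x_i)-T_if|>s\}.$$

Let $\hat\mu$ and $\hat\mu'$ be the empirical distributions of independent uniform indices $I_1,\dots,I_m$ and $I'_1,\dots,I'_m$ in $[N]$. Let $z>0$.

*Step 1: few points are badly reconstructed.* Let $\zeta(\mu)=\sup_{p>0}(\mu-P_N)\{i:p_i\le p\}$. This is a nonnegative convex function of $\mu$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\zeta(\hat\mu)>\sqrt{z/(2m)})\le2e^{-z}$. By Lemma 3 in Appendix A, $\zeta(P_S)\le\sqrt{z/m}$ with probability at least $1-3e^{-z}$.

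Fix $p>0$. By Theorem 1(a), every $i\in\mathcal E_f$ has $p_i\le p$ or $\ell_i(f)>ps^2/(36\kappa)$. Theorem 1(b) and Markov's inequality give

$$(P_S+P_N)(\mathcal E_f)\le2p+\zeta(P_S)+\frac{36\kappa L(f)}{ps^2}.$$

The left side is also at most $2$. Taking the infimum over $p$, on the above event all $f$ satisfy

$$(P_S+P_N)(\mathcal E_f)\le680\,\epsilon_f+\sqrt{z/m}.\tag{6}$$

*Step 2: from the labeled points to all $N$ points.* For distributions $\mu,\mu'$ on $[N]$, define

$$H(\mu,\mu')=\sup_{f\in\mathcal F}\Big[\mu'\{i:y_if(x_i)\le\rho/4\}-\mu\{i:y_if(x_i)<\rho\}-\psi\big((\mu+\mu')(\mathcal E_f)\big)\Big].$$

This function is bounded and jointly convex. We first bound $H(\hat\mu,\hat\mu')$.

Let $\phi$ equal $1$ on $(-\infty,\rho/2]$, equal $0$ on $[3\rho/4,\infty)$, and be linear in between. Put $h^g_i=\phi(y_iT_ig)$ and $Y=\sup_{g\in\mathcal G}(\hat\mu'-\hat\mu)h^g$. Symmetrization, contraction and Theorem 1(c) give $\mathbb EY\le560(B/\rho)\sqrt{D/m}$. Each of the $2m$ indices affects $Y$ by at most $1/m$. By McDiarmid's inequality, with probability at least $1-e^{-z}$,

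$$Y\le560\frac B\rho\sqrt{\frac Dm}+\sqrt{\frac zm}.\tag{7}$$

Swapping each $I_r$ with $I'_r$ independently with probability $1/2$ preserves the law of the indices. We therefore fix the $2m$ indices and randomize only the swaps. The quantity $\eta(f)=(\hat\mu+\hat\mu')(\mathcal E_f)$ does not depend on the swaps.

Apply Lemma 4 in Appendix A to the approximants $g_f$. It splits $\mathcal F$ into at most $e^V$ groups such that two members of a group differ by at most $4s$ at each sampled point. In each group choose a representative $f_0$ minimizing $\eta$, which takes finitely many values. Put $g_0=g_{f_0}$ and

$$e_i=\mathbb 1\{i\in\mathcal E_{f_0}\}\big(\phi(y_if_0(x_i))-h_i^{g_0}\big).$$

Then $h_i^{g_0}+e_i=\phi(y_iv)$, where $v=f_0(x_i)$ for $i\in\mathcal E_{f_0}$ and $v=T_ig_0$ otherwise. If $f$ is in the group of $f_0$ and $i$ is sampled, Theorem 1(a) gives $|v-f(x_i)|\le4s+s+5s=\rho/4$ in both cases. Consequently,

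$$\mathbb 1\{y_if(x_i)\le\rho/4\}\le h_i^{g_0}+e_i\le\mathbb 1\{y_if(x_i)<\rho\}.\tag{8}$$

After the swaps, $(\hat\mu'-\hat\mu)e=\frac1m\sum_r\xi_r(e_{I'_r}-e_{I_r})$ for independent uniform signs $\xi_r$. This sum is always at most $\eta(f_0)$, and $\sum_r(e_{I'_r}-e_{I_r})^2\le2m\eta(f_0)$. By Hoeffding's inequality, it exceeds $2\sqrt{\eta(f_0)(V+z)/m}$ with probability at most $e^{-V-z}$. Since $\eta(f_0)\le2$, with probability at least $1-e^{-z}$ all representatives satisfy

$$(\hat\mu'-\hat\mu)e\le\psi(\eta(f_0))+\sqrt{8z/m}.\tag{9}$$

Combine (7), (8) and (9) with $\eta(f_0)\le\eta(f)$. This gives $H(\hat\mu,\hat\mu')\le560(B/\rho)\sqrt{D/m}+4\sqrt{z/m}$ with probability at least $1-2e^{-z}$, for every $z>0$. By Lemma 3, with probability at least $1-3e^{-z}$,

$$H(P_S,P_N)\le560\frac B\rho\sqrt{\frac Dm}+4\sqrt{\frac{2z}m}.\tag{10}$$

*Step 3: from the $N$ points to the population.* This step is the cellwise argument of Verma et al., applied to all $N$ pairs, including those with hidden labels. If cell $t$ contains $N_t$ inputs, then

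$$\mathbb E_\xi\sup_{g\in\mathcal G}\frac1N\sum_{i=1}^N\xi_ig(x_i)\le\frac BN\sum_t\sqrt{N_t}\le B\sqrt{\frac MN}.$$

Let $\phi_0$ equal $1$ on $(-\infty,s]$, equal $0$ on $[9s,\infty)$, and be linear in between. It is $(5/\rho)$-Lipschitz, and

$$\mathbb 1\{yf(x)\le0\}\le\phi_0(yg_f(x))\le\mathbb 1\{yf(x)\le\rho/4\}.$$

For a class of $[0,1]$-valued losses, with probability at least $1-e^{-z}$, no population mean exceeds its sample mean by more than twice the Rademacher complexity plus $\sqrt{z/(2N)}$ (Bartlett & Mendelson, 2002; see Verma et al., 2022, Lemma 2). With contraction, this gives, for all $f\in\mathcal F$,

$$\Pr_{x,y}(yf(x)\le0)\le P_N\{i:y_if(x_i)\le\rho/4\}+\frac{10B}\rho\sqrt{\frac MN}+\sqrt{\frac z{2N}}.\tag{11}$$

Take $z=\ln(7/\delta)$, so that (6), (10) and (11) hold together with probability at least $1-\delta$. By (6), concavity and $\psi(\eta)\le\eta$,

$$\psi\big((P_S+P_N)(\mathcal E_f)\big)\le680\,\psi(\epsilon_f)+\sqrt{z/m}.$$

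Combining this with (10) and (11) proves (5). □

To apply the theorem, call a real analytic $F:\mathbb R^d\to[0,1]$ *$\tau$-regular at $u$* if $\|\mathrm{vec}[\partial^kF(u)]\|_2\le\tau$ for all $k\ge1$. This is the derivative condition of Verma et al.

**Corollary 1.** *The bound (5) holds uniformly over each of the following classes.*

(a) *Let $u_1,\dots,u_M$ be anchors, chosen independently of the sample, such that every point of $\mathcal X$ is within Euclidean distance $R>0$ of one of them. The class consists of all $f=2F-1$ with $F$ $\tau$-regular at the anchors. Here $B=1+2\tau(e^R-1)$ and $D\le\sqrt M$.*

(b) *Let $\mathcal X=[0,K]^d$ with $d\ge2$. The class consists of all $f=2F-1$ with $F$ $\tau$-regular at some point, for some finite $\tau$. Here $B=e^{d/2}$, $M=K^d$ and $D\le3^{d+2}K^{(d-1)/2}$.*

(c) *Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\Lambda\ge\rho$. The class consists of all $f:\mathcal X\to[-1,1]$ that are $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Here $B=1$, $M\le(40\Lambda/\rho)^d$ and $D\le3^{d+2}(40\Lambda/\rho)^{(d-1)/2}$.*

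**Proof.** Suppose that $f(x)=\sum_kb_k\langle c_{tk},\varphi_k(x)\rangle$ on $\mathcal X_t$, where the $b_k\ge0$ sum to $B$, the vectors $c_{tk}$ and $\varphi_k(x)$ have norm at most $1$, and only the $c_{tk}$ depend on $f$. Then $f\in\mathcal G$, with $\Phi=(\sqrt{b_k/B}\,\varphi_k)_k$ and $\theta_t=(\sqrt{Bb_k}\,c_{tk})_k$.

If $F$ is $\tau$-regular at $u$, then for $k\ge1$ the degree-$k$ Taylor term of $f$ at $u+z$ has modulus at most $2\tau\|z\|_2^k/k!$ for all $z\in\mathbb C^d$. The series thus defines an entire function. By the identity theorem, it equals $f$ on $\mathbb R^d$.

(a) Use the Voronoi cells of the anchors. Take $\varphi_k(x)=((x-u_t)/R)^{\otimes k}$ on $\mathcal X_t$, with $b_0=1$ and $b_k=2\tau R^k/k!$ for $k\ge1$.

(b) The entire extension of $f$ is $O(e^{\|z\|_2})$. By Cauchy's estimates, so is each partial derivative. Bernstein's inequality states that an entire function of one variable, of exponential type at most $1$ and bounded by $1$ on $\mathbb R$, has derivative bounded by $1$ on $\mathbb R$ (Boas, 1954, Chapter 11). Applying it repeatedly along coordinate lines gives $|\partial^\beta f|\le1$ on $\mathbb R^d$ for every multi-index $\beta$. Now expand $f$ about the center $c$ of each cell of the $K$-grid, with $\varphi_\beta(x)=(2(x-c))^\beta$ and $b_\beta=2^{-|\beta|}/\beta!$. These weights sum to $e^{d/2}$.

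(c) Use the $K$-grid with $20\Lambda/\rho\le K<40\Lambda/\rho$, and $\Phi=1$. On each cell, $f$ is within $\rho/40$ of its value at the center.

The bounds on $D$ come from Lemma 1. □

For $R<1$ we have $e^R-1\le R/(1-R)$, so part (a) gives (2). Its anchors must cover the convex domain, whereas those in (1) need only cover the labeled points. Part (b) shows that on a cube no further regularity has to be assumed: the hypothesis of Verma et al. already implies what we need. For uniform inputs on $[0,K]^d$, fixed $d$ and $m\ge K^d$, their term is at least of order $\rho^{-1}\sqrt{K^d/m}$. The first term of (5) is at most of order $\rho^{-1}\sqrt{K^{(d-1)/2}/m}$ for every distribution.

To interpret part (c), fix $d,\alpha,\rho,\delta$ and a small target gap. There is a threshold for $L(f)$, independent of $\Lambda$, such that all $\Lambda$-Lipschitz models below it meet the target with the following sample sizes.

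| Inputs | Labels | Unlabeled points |
|---|---|---|
| Any distribution | $O(\Lambda^{(d-1)/2})$ | $O(\Lambda^d)$ |
| Bounded density, by Lemma 1(c) | $O(1)$ | $O(\Lambda^d\ln\Lambda)$ |

Without the condition on $L(f)$, order $\Lambda^d$ labels are necessary even for uniform inputs. With fewer, most labeled points are at distance at least $2\rho/\Lambda$ from all the others, and a $\Lambda$-Lipschitz model can fit random labels on them with margin $\rho$.

### 3.4. On optimality

Our lower bounds fit noise while keeping the ICT loss small. Give each of $k$ points $v_1,\dots,v_k$ mass $p/k$, with labels given by fair coin flips. If $p<1$, put the remaining mass on a point $v_0$ with label $+1$. We say that $f$ *fits the noise* if $f(v_a)=\rho\sigma_a$ for all $a$. Here $\sigma_a$ is the majority of the labels observed at $v_a$, and $\sigma_a=+1$ if there is no majority.

**Lemma 2.** *If $f$ fits the noise, then $\mathbb E\,\mathrm{gap}(f)\ge\frac14\min\{p,\sqrt{pk/m}\}$.*

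**Proof.** Let $m_a$ and $\Sigma_a$ be the number and the sum of the labels observed at $v_a$. The test error is $p/2$, and the empirical margin error is $\frac1{2m}\sum_{a\ge1}(m_a-|\Sigma_a|)$. So $\mathbb E\,\mathrm{gap}(f)=\frac k{2m}\mathbb E|\Sigma_1|$.

With $v=mp/k$, we have $\mathbb E\Sigma_1^2=v$ and $\mathbb E\Sigma_1^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|\Sigma_1|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. □

**Theorem 3.** *Let $M\ge2$, $B\ge\sqrt2\rho$ and $1\le m\le N$. For each statement below there are a domain, a partition into at most $M$ cells, a map $\Phi$, a distribution and a sample-dependent $f\in\mathcal G$ for which it holds.*

(a) *$L(f)=0$ and $\mathbb E\,\mathrm{gap}(f)\ge\frac1{12}\min\big\{1,\frac B\rho\sqrt{\sqrt M/m}\big\}$.*

(b) *For a given $p\in(0,1]$, $\mathbb E\sqrt{L(f)}\le2p\rho$ and $\mathbb E\,\mathrm{gap}(f)\ge\frac1{12}\min\big\{p,\frac B\rho\sqrt{pM/m}\big\}$.*

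(c) *If $N\le B^2M/(16\rho^2)$, then $L(f)=0$ and $\mathrm{gap}(f)\ge1/2$.*

**Proof.** Let $q=\lfloor B^2/(2\rho^2)\rfloor\ge B^2/(4\rho^2)$. Let $v_0,\dots,v_k$ be the standard basis of $\mathbb R^{k+1}$, and let $\mathcal X$ be their convex hull. Split $v_1,\dots,v_k$ into groups of size $q$.

In (a) and (b) we select at most $M-1$ faces of $\mathcal X$, each with at most $2q$ vertices. These faces are the cells, with overlaps assigned arbitrarily, and the rest of $\mathcal X$ is one more cell. Take $\Phi(x)=x$. Let $f(x)=\rho\sum_a\sigma_a\langle v_a,x\rangle$ on the selected faces and $f=0$ elsewhere. On each face, $f$ is given by a vector of norm at most $\rho\sqrt{2q}\le B$. Thus $f\in\mathcal G$, and $f$ fits the noise.

(a) Take $p=1$ and $r=\lfloor\sqrt{M-1}\rfloor\ge\sqrt M/2$ groups. Select the face spanned by each pair of groups, distinct or not. There are at most $r^2\le M-1$ such faces. Every segment between two inputs lies in one of them, so $L(f)=0$. Apply Lemma 2 with $k=qr\ge B^2\sqrt M/(8\rho^2)$.

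(b) Take $M-1$ groups, so that $k\ge B^2M/(8\rho^2)$. For each group, select the face spanned by it and $v_0$. Then $\Delta_f=0$ if one endpoint is $v_0$, and $|\Delta_f|\le\rho$ for every other pair of inputs. With $U=\{i:x_i\ne v_0\}$,

$$L(f)\le\rho^2P_N(U)\big(P_N(U)+P_S(U)\big)\le\rho^2\big(P_N(U)+P_S(U)\big)^2.$$

Hence $\mathbb E\sqrt{L(f)}\le2p\rho$, and Lemma 2 gives the gap.

(c) Take $M-1$ groups. Let each group, as a finite set, be a cell, and let the rest of $\mathcal X$ be the last cell. Put $\Phi(v_a)=v_a$, and $\Phi=v_0$ elsewhere. Let the inputs be uniform on $v_1,\dots,v_k$, all with label $+1$. Set $f=-\rho$ at those of $v_1,\dots,v_k$ that are absent from the $N$ inputs, and $f=\rho$ elsewhere. Then $f\in\mathcal G$, $L(f)=0$ and $\mathrm{gap}(f)\ge1-N/k\ge1/2$. □

Consider (5) with $D$ replaced by $\sqrt M$. If $N\ge m\sqrt M$, its third term is at most its first. In that range, parts (a) and (b) show that the bound is optimal jointly in $B/\rho$, $M$, $m$ and the ICT loss, up to the factor $\sqrt{\ln(1+4m/M)}$ and constants depending on $\alpha$ and $\delta$. Part (c) shows that order $B^2M/\rho^2$ inputs are necessary.

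The cells in (c) also show why $L$ includes $P_S\ell$. Use fair labels, let $f$ fit the noise, and set $f=\rho$ off the vertices. Then $f\ne\rho$ at no more than $m$ vertices, all of them labeled, so $\mathbb EP_N\ell(f)\le8\rho^2(m/N+m/k)$. This is arbitrarily small for large $N$ and $k$, while $\mathbb E\,\mathrm{gap}(f)\ge1/4$ whenever $k\ge m$.

Finally, the exponent $(d-1)/2$ is optimal in each fixed dimension.

**Theorem 4.** *Let $d\ge2$ and $\gamma\in(0,1)$. There is $c=c(d,\alpha,\gamma)>0$ with the following property. For every $\Lambda\ge2\rho$ there is a distribution with inputs in $[0,1]^d$ such that, for all $m\le N$, some sample-dependent $\Lambda$-Lipschitz $f$ with $|f|\le\rho$ satisfies*

$$\mathbb EL(f)\le\gamma\rho^2,\qquad\mathbb E\,\mathrm{gap}(f)\ge\frac14\min\Big\{1,\sqrt{c(\Lambda/\rho)^{(d-1)/2}/m}\Big\}.$$

**Proof.** Distances are in $\|\cdot\|_\infty$. Put $h=2\rho/\Lambda\le1$ and $k=\max\{1,\lfloor c_1h^{-(d-1)/2}\rfloor\}$, where $c_1=c_1(d,\alpha,\gamma)$ is small. We will apply Lemma 2 with $p=1$. If $k=1$, a constant function works. So assume $k\ge2$, in which case $k^2h^{d-1}\le c_1^2$.

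Draw $v_1,\dots,v_k$ independently and uniformly from the cube. Call a point of the segment $[v_a,v_b]$, $a\ne b$, *clean* if it is at distance at least $h$ from every other such segment. For uniform $a,b\in[k]$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, let $\omega$ be the probability that $a\ne b$ and $\mathrm{Mix}_\lambda(v_a,v_b)$ is not clean.

Choose $\beta>0$ with $\Pr(\lambda\notin[\beta,1-\beta])\le\gamma/64$. Fix $a\ne b$, a value $\lambda\in[\beta,1-\beta]$ and another segment. One of $v_a,v_b$ is not an endpoint of that segment. Conditionally on all the remaining points, the mixed point has density at most $\beta^{-d}$. The $h$-neighborhood of the other segment is covered by at most $2/h$ cubes of side $3h$. A union bound gives

$$\mathbb E\omega\le\gamma/64+2(3/\beta)^dk^2h^{d-1}\le\gamma/32$$

for small $c_1$. Thus $\Pr(\omega>\gamma/8)\le1/4$. Also, two of the points are closer than $h$ with probability at most $k^2(2h)^d\le2^dc_1^2\le1/4$. We may therefore fix an $h$-separated configuration with $\omega\le\gamma/8$.

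Set $f(v_a)=\rho\sigma_a$, and define $f$ at the clean points of each segment by linear interpolation. Consider two points where $f$ is now defined. If both are clean points or endpoints of one segment, the slope of $f$ between them is at most $2\rho/h$. Otherwise they are at least $h$ apart, and their values differ by at most $2\rho$. So $f$ is $\Lambda$-Lipschitz on this set.

Extend $f$ to the cube by $x\mapsto\inf_u(f(u)+\Lambda\|x-u\|_\infty)$, and truncate to $[-\rho,\rho]$. The result is $\Lambda$-Lipschitz and fits the noise. Whatever the signs $\sigma_a$, we have $|\Delta_f|\le2\rho$, and $\Delta_f=0$ when the mixed point is clean or the endpoints coincide. Hence $\mathbb EL(f)\le8\rho^2\omega\le\gamma\rho^2$. Lemma 2 completes the proof. □

## 4. Related work

Our analysis draws on the theory of consistency regularization and on the study of approximately linear functions.

The closest results are Theorems 2 and 3 of Verma et al. (2022), from which we take the cellwise model of regularity. Their bounds have smaller constants. Their Theorem 2 uses a ramp loss where we count margin errors, and their Theorem 3 avoids the factor $1/\rho$. If the data occupy at most $\sqrt M$ of the cells, their bound is already as small as the first term of (2). Our gain is that a small ICT loss gives this order however the data are spread.

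For supervised mixup (H. Zhang et al., 2018), L. Zhang et al. (2021) and Carratino et al. (2022) derive regularizers by Taylor approximation. The former also bound the complexity of the resulting generalized linear and two-layer classes. Shimada et al. (2019) study the Rademacher complexity of predictions averaged over mixing partners. Chidambaram et al. (2022) show how the geometry of the mixing segments governs the minimizers of the mixup loss.

The principle that unlabeled data can select a compatible subclass, which then needs fewer labels, was formalized by Balcan and Blum (2010). For consistency under label-preserving augmentations, Wei et al. (2021) and Yang et al. (2023) prove guarantees under expansion assumptions, and Oberman (2026) proves transductive rates on augmentation graphs. Those works concern invariance penalties and make structural assumptions on the data. Theorem 2 concerns the interpolation penalty and holds for every distribution.

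Recovering a value of a nearly linear function from random partners is the self-correction idea of Blum et al. (1993). Our square root has an analogue in Freiman's lemma, which implies that a finite set $A$ of affine dimension $r$ satisfies $r+1\le\min\{\sqrt{2|A+A|},\,2|A+A|/|A|\}$ (Tao & Vu, 2006, Chapter 5). These two bounds parallel $D_1$ and $D_2$. The estimate $|A'|\le k/2$ in Theorem 1 is a weighted form of the classical count of scores in a tournament.

## 5. Conclusion

A small ICT loss reduces the number of cells that the labels must pay for from $M$ to at most $\sqrt M$. For Lipschitz models, it reduces the exponent of the dimension from $d$ to $(d-1)/2$. Both reductions hold for every distribution and are optimal in the worst case.

We do not know whether the logarithm in (5) is necessary, or whether the rate in $N$ can be improved beyond the threshold in Theorem 3(c). The lower bounds concern the class of Theorem 2 and the Lipschitz class, and we make no optimality claim for the smaller analytic classes. The bounds apply to whichever model in $\mathcal F$ training returns, but they do not guarantee that training reaches a small loss.

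## Appendix A. Additional lemmas

**Lemma 3.** *Let $H$ be a bounded, jointly convex function of two distributions on $[N]$. Let $\hat\mu,\hat\mu'$ be as in the proof of Theorem 2, and let $a\in\mathbb R$ and $b>0$. Suppose that $\Pr(H(\hat\mu,\hat\mu')>a+b\sqrt z)\le2e^{-z}$ for all $z>0$. Then $\Pr(H(P_S,P_N)>a+b\sqrt{2z})\le3e^{-z}$ for all $z>0$.*

**Proof.** The function $\Psi=\exp((H-a)_+^2/(2b^2))$ is jointly convex, and

$$\mathbb E\Psi(\hat\mu,\hat\mu')\le1+\int_0^\infty e^{z/2}e^{-z}\,dz=3.$$

Jensen's inequality gives $\mathbb E\Psi(\hat\mu,P_N)\le3$. A convex function of a sum of vectors sampled from a finite set has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4; for vectors, Gross & Nesme, 2010). Applied to the standard basis of $\mathbb R^N$, this gives $\mathbb E\Psi(P_S,P_N)\le3$. Markov's inequality completes the proof. □

The next proof is the perceptron covering argument of T. Zhang (2002), applied in each cell.

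**Lemma 4.** *Given $2m$ points of $\mathcal X$ and $s>0$, there are at most $(1+4m/M)^{MB^2/s^2}$ vectors in $\mathbb R^{2m}$ such that the values of each $g\in\mathcal G$ at these points are within $s$ of one of them in every coordinate.*

**Proof.** Consider cell $t$, containing $n_t$ of the points. Start from $\theta'=0$. While one of these points $x$ has $|\langle\theta_t-\theta',\Phi(x)\rangle|>s$, add $\pm s\Phi(x)$ to $\theta'$, with the sign of that inner product. Each step lowers $\|\theta_t-\theta'\|^2$ by at least $s^2$, so there are at most $B^2/s^2$ steps. Hence there are at most $(2n_t+1)^{B^2/s^2}$ possible outcomes. By the inequality of arithmetic and geometric means, $\prod_t(2n_t+1)\le(1+4m/M)^M$. □
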